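# Detecting convex trends using structural-break tests: sharp thresholds and spurious dates

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a break in a linear trend can reject when the trend merely bends. Vera-Valdés (2026) proved this for the fixed trends $t\log t$ and $t^\delta$, $\delta>1$. That leaves two questions: how much acceleration, of any shape, forces a rejection, and where is the break then placed? We study the single-break sup-$F$ test over all convex trends, which may vary with the sample size $T$. Let $D$ be the sum of squared deviations of the trend from its least-squares line. In the worst case, the best break removes a share $1/\{\frac38\log T+O(1)\}$ of $D$. Our main result assumes short-memory errors with a strong Gaussian approximation and deterministic critical values of correct asymptotic size. The untrimmed test is then uniformly consistent over convex trends with $D\ge E_T$ if and only if $E_T$ grows faster than $\log T/\log\log T$. We also characterise the convex trends under which the trimmed statistic diverges. Finally, for a fixed trend whose acceleration is regularly varying with index above $-2$, we obtain the best constant in the earlier theorem and the limit of the estimated break fraction. Under $t\log t$ that fraction is about $0.355$, provided the trimming admits it.

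## 1 Introduction

Broken linear trends are a standard device for asking whether the rate of global warming has changed. Beaulieu et al. [6] found no detectable recent surge with changepoint models, whereas Foster and Rahmstorf [12] reported significant acceleration after adjusting for natural variability. Bennedsen and Vera-Valdés [7] have since placed a fitted change of slope near 2014. Reading such findings requires knowing how a break test behaves when the data contain no break, a concern familiar from work on integrated errors [5].

Vera-Valdés [20, Theorem 3] addressed this question for smooth acceleration. If the trend is a line plus a fixed positive multiple of $t\log t$ or $t^\delta$, $\delta>1$, then a break at any date in the trimmed range asymptotically removes a non-vanishing share of the residual sum of squares. The sup-$F$ statistic of Andrews [3] therefore diverges. That result covers two families of trends, both of which eventually dwarf the noise, and it identifies neither the best share nor the date selected. We take up two questions: how much acceleration is needed for a rejection when its shape is unrestricted, and what determines the estimated date?

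Several earlier results bear on the first question. The null distribution of the untrimmed statistic has been studied by Jarušková [14], Albin and Jarušková [2] and Aue et al. [4], whose reduction to a stationary Gaussian process in logarithmic time we adopt. Hirotsu and Marumo [13] linked slope-change tests to convexity through the fact that single slope changes generate the cone of convex sequences. Klusowski [16, Fact 1] proved an inequality which implies that the best level shift explains at least a share $1/\{1+\log(2T)\}$ of the variance of a monotone sequence. Wei, Wainwright and Guntuboyina [21] obtained detection rates for likelihood ratio tests built for a convex cone. These results do not give the worst-case power of the break test over convex trends.

We determine the order of its detection threshold. Under a strong Gaussian approximation for the errors, and with correctly sized deterministic critical values, the threshold for the untrimmed test is $\log T/\log\log T$ in squared distance from linearity (Theorem 3). We also find the worst-case share removed by one break, with its sharp constant (Theorem 2). The theorem of [20] is extended to a necessary and sufficient condition over all convex trends with short-memory errors (Theorem 1). For regularly varying acceleration, which includes both of its families, we compute its best constant and the limiting break fraction (Theorem 4). Formal statements and proofs are in the Supplementary Material (SM).

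## 2 Methods

### 2.1 Trend specifications

We observe $y_t=h_t+\varepsilon_t$ for $t=1,\dots,T$, where $T\ge4$ and the deterministic trend $h$ may depend on $T$. Its acceleration is $\mu_t=h_{t+1}-2h_t+h_{t-1}$, and the class of convex trends is
$$
\mathcal A_T=\{h\in\mathbb R^T:\ \mu_t\ge0\ \text{ for }2\le t\le T-1\}.
$$

Let $P_0$ be the orthogonal projection onto affine sequences. For $2\le k\le T-2$, let $P_k$ project onto sequences that are affine on $t\le k$ and on $t>k$ separately. Put $M=I-P_0$ and $\Pi_k=P_k-P_0$, and let $\kappa$ be the unit vector in the direction of $M(t^2)$. We use three summaries of the trend:
$$
D(h)=\|Mh\|^2,\qquad R_k(h)=\|\Pi_kh\|^2,\qquad Q(h)=\langle h,\kappa\rangle^2 .
$$
The first is its total departure from linearity. The other two are the parts of that departure captured by a break at $k$ and by a quadratic term.

### 2.2 Break statistics

As in [20], the residual sums of squares without and with a break are $S_T^0=\|My\|^2$ and $S_T(k)=S_T^0-\|\Pi_ky\|^2$, and
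$$
\rho_T(k)=\frac{\|\Pi_ky\|^2}{S_T^0},\qquad F_T(k)=\frac{T-4}{2}\,\frac{\rho_T(k)}{1-\rho_T(k)}.
$$
For fixed $\tau\in(0,1/2)$, the trimmed test maximises $F_T(k)$ over $\mathcal K_\tau=\{k:\lfloor\tau T\rfloor\le k\le\lfloor(1-\tau)T\rfloor\}$, and $\hat k$ denotes a maximiser. The untrimmed test rejects when $F_T^*=\max_{2\le k\le T-2}F_T(k)$ exceeds a deterministic critical value $c_T$. Its worst-case power is
$$
\pi_T(E)=\inf\{\Pr\nolimits_h(F_T^*>c_T):\ h\in\mathcal A_T,\ D(h)\ge E\}.
$$

### 2.3 Errors

**Assumption A.** The errors are centred and covariance stationary, with absolutely summable autocovariances. Moreover, $T^{-1}\sum_{t\le T}\varepsilon_t^2\to_p\sigma^2>0$ and $\max_{k\le T}|\sum_{t\le k}\varepsilon_t|=O_p(T^{1/2})$.

**Assumption B.** Assumption A holds and $T^{-1}\sum_{t\le T}\varepsilon_t^2=\sigma^2+o_p(1/\log\log T)$. There are $\omega>0$ and $\zeta\in(0,1/2)$ such that, for each $T$, the errors can be coupled with independent standard normal variables $z_1,\dots,z_T$ for which $e_t=\varepsilon_t-\omega z_t$ satisfies
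$$
\max_{1\le k\le T}k^{-\zeta}\Big(\Big|\sum_{t\le k}e_t\Big|+\Big|\sum_{t>T-k}e_t\Big|\Big)=O_p(1).
$$

This two-sided approximation is the usual one for untrimmed statistics [4]. Assumption B holds for stationary, invertible ARMA errors whose innovations are i.i.d. with a finite fourth moment. This follows from the Beveridge–Nelson decomposition [18] and the approximation of [17], applied to each half of the sample.

## 3 Results

### 3.1 Breaks over the trimmed range

For every convex trend and every date in $\mathcal K_\tau$, the quantities $R_k(h)$ and $Q(h)$ agree up to factors depending only on $\tau$, once $T$ is large. Under Assumption A, the trimmed statistic is therefore governed by
$$
\eta_T=\frac{Q(h)}{T+D(h)}.
$$
Theorem 1 shows that the lower bound on $\rho_T(k)$ in [20] holds exactly when $\eta_T$ stays away from zero, and that the statistic diverges exactly when $T\eta_T\to\infty$. Supralinear growth alone is insufficient. For $h_t=2^t$, the trimmed statistic is bounded in probability.

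### 3.2 When does acceleration force a rejection?

Without trimming, some break always captures an appreciable part of a convex trend. Theorem 2 gives
$$
\inf_{h\in\mathcal A_T,\ D(h)>0}\ \max_k\frac{R_k(h)}{D(h)}=\frac{1}{\frac38\log T+O(1)}.
$$
Under Assumption B, this yields the threshold $\frac98\sigma^2\log^2T$ for $D(h)$ above which BIC prefers one break to none, uniformly over convex trends. The constant is sharp (Corollary 1).

At a fixed significance level, the critical value is of order $\log\log T$. Requiring the signal at one date to exceed it would suggest a threshold of order $\log T\,\log\log T$. The true threshold is smaller by a factor $(\log\log T)^2$. Under Assumption B, and for asymptotic size $\alpha\in(0,1)$, Theorem 3 states that
$$
\pi_T(E_T)\to1\quad\Longleftrightarrow\quad \frac{E_T\log\log T}{\log T}\to\infty.
$$
Informally, a convex trend can keep every $R_k(h)$ small only by spreading its curvature over many time scales. The noise comes close to the critical value at some of those scales, and a small signal then suffices to cross it.

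### 3.3 What the trend implies for the break date

Suppose that the trend is fixed and its acceleration is regularly varying with index $\delta-2$, where $\delta>0$. Theorem 4 gives an explicit limit $\rho_\delta(u)$ for the relative reduction at break fraction $u$. This limit has a unique maximiser $u_\delta$, and $\hat k/T\to_p u_\delta$ whenever $u_\delta\in[\tau,1-\tau]$.

**Table 1.** Limiting break fraction and relative reductions. The last column is the supremum of the constants $\rho_\tau$ admissible in [20, Theorem 3] at $\tau=0.15$.

| Trend | $\delta$ | $u_\delta$ | $\rho_\delta(u_\delta)$ | $\min_{[0.15,0.85]}\rho_\delta$ |
|---|---|---|---|---|
| $t\log t$ | 1 | 0.355 | 0.916 | 0.386 |
| $t^2$ | 2 | 0.500 | 0.938 | 0.556 |
| $t^3$ | 3 | 0.593 | 0.947 | 0.421 |
| $t^4$ | 4 | 0.657 | 0.952 | 0.331 |

## 4 Discussion and implications

We asked how much acceleration forces a rejection and where the break is placed. On the first question, very little is needed when the test is untrimmed. Under the assumptions of Theorem 3, a line plus $t^{-1/2}$ is detected with probability tending to one, although its signal $R_k(h)$ is bounded over all dates and sample sizes. On the second, the date fitted to a regularly varying trend moves in proportion to the length of the record. For $h_t=(t-t_0)_+^\delta$ with $\delta>1$, the limit of $\hat k/T$ is the same for every fixed onset $t_0$. This gives a quantitative form to the warning in [20] against reading a fitted break as an onset.

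The results concern one break, and the threshold is a property of the break test rather than a bound for all tests. We do not determine the limiting worst-case power when $E_T$ is exactly of order $\log T/\log\log T$, beyond showing that it stays away from one. Nor do we treat critical values that use an estimated long-run variance. Since iterated logarithms grow slowly, power in a record of a given length is better assessed by simulation.

## References

1. Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Ann. Math. Statist.* 34.
2. Albin, J. M. P. and Jarušková, D. (2003). On a test statistic for linear trend. *Extremes* 6.
3. Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61.
4. Aue, A., Horváth, L., Hušková, M. and Kokoszka, P. (2008). Testing for changes in polynomial regression. *Bernoulli* 14.
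5. Bai, J. (1998). A note on spurious break. *Econometric Theory* 14.
6. Beaulieu, C., Gallagher, C., Killick, R., Lund, R. and Shi, X. (2024). A recent surge in global warming is not detectable yet. *Commun. Earth Environ.* 5.
7. Bennedsen, M. and Vera-Valdés, J. E. (2026). The kinematics of global warming: semiparametric analysis of warming level, rate, and acceleration. arXiv:2608.18298.
8. Barrow, D. L., Chui, C. K., Smith, P. W. and Ward, J. D. (1978). Unicity of best mean approximation by second order splines with variable knots. *Math. Comp.* 32.
9. Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
10. Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42.
11. Chow, J. (1982). On the uniqueness of best $L_2[0,1]$ approximation by piecewise polynomials with variable breakpoints. *Math. Comp.* 39.
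12. Foster, G. and Rahmstorf, S. (2026). Global warming has accelerated significantly. *Geophys. Res. Lett.*
13. Hirotsu, C. and Marumo, K. (2002). Changepoint analysis as a method for isotonic inference. *Scand. J. Statist.* 29.
14. Jarušková, D. (1998). Testing appearance of linear trend. *J. Statist. Plann. Inference* 70.
15. Karlin, S. (1968). *Total Positivity*. Stanford University Press.
16. Klusowski, J. M. (2020). Sparse learning with CART. *NeurIPS*; arXiv:2006.04266.
17. Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. verw. Gebiete* 34.
18. Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Ann. Statist.* 20.
19. Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
20. Vera-Valdés, J. E. (2026). Detecting acceleration in global mean temperature using supralinear trends. arXiv:2606.04114.
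21. Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47.

## Supplementary Material

### Theoretical background

Throughout, $c$ and $C$ are positive constants that do not depend on $T$, on the trend or on the dates involved. We write $X\asymp Y$ if $cY\le X\le CY$.

**Definition 1 (Break directions).** For $2\le j\le T-1$, let
$$
\varphi_j=M(t-j)_+=M(j-t)_+,\qquad \psi_j=\varphi_j/\|\varphi_j\|.
$$
For $2\le k\le T-2$, let $(\psi_k,\chi_k)$ be the Gram–Schmidt orthonormalisation of $(\varphi_k,\varphi_{k+1})$.

Since $(t-k)_+-(t-k-1)_+=1\{t>k\}$, the pair $(\psi_k,\chi_k)$ is an orthonormal basis of the range of $\Pi_k$.

We measure time on the scale $\lambda(x)=\log\{x/(T-x)\}$. Put
$$
p_j=j-\tfrac12,\quad q_j=T-p_j,\quad d_j=\min(p_j,q_j),\quad s_j=\lambda(p_j),\quad I_j=[\lambda(j-1),\lambda(j)].
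$$
The cells $I_2,\dots,I_{T-1}$ tile $[-S,S]$, where $S=\log(T-1)$. Their lengths $w_j$ are at most $2$ and satisfy
$$
w_j\asymp 1/d_j\asymp e^{|s|-S}\qquad(s\in I_j).\tag{1}
$$

Define the kernels
$$
K(s)=\tfrac12\big(3e^{-|s|/2}-e^{-3|s|/2}\big),\qquad
J(s)=\tfrac{\sqrt3}{2}\operatorname{sign}(s)\big(e^{-|s|/2}-e^{-3|s|/2}\big).
$$
Both are continuous, their derivatives are $O(e^{-|s|/2})$, and
$$
e^{-|s|/2}\le K(s)\le\tfrac32e^{-|s|/2},\qquad |J|\le K/\sqrt3,\qquad \int K=\tfrac{16}3,\qquad\int J=0.\tag{2}
$$

The first lemma shows that these kernels describe the break directions up to the ends of the sample. In it, $X\doteq Y$ means $X=Y\exp\{O(1/d_j+1/d_k)\}$.

**Lemma 1.** *Uniformly over all admissible $j$, $k$ and $T$,*
$$
\langle\psi_j,\psi_k\rangle\doteq K(s_j-s_k),\qquad
\langle\psi_j,\chi_k\rangle\doteq J(s_j-s_k),\qquad
\langle\psi_j,\kappa\rangle\asymp e^{-|s_j|/2}.
$$

*Proof.* The sequence $(j-t)_+$ has sum $A_j=j(j-1)/2$ and centroid $(j+1)/3$. The sequence $(t-k)_+$ has sum $B_k=(T-k)(T-k+1)/2$ and centroid $(2T+k+1)/3$. For $j\le k$ their supports are disjoint, so
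$$
\begin{aligned}
\langle\varphi_j,\varphi_k\rangle
&=-\langle P_0(j-t)_+,(t-k)_+\rangle
=A_jB_k\Big\{\frac{(3T-2p_j)(T+2p_k)}{3T(T^2-1)}-\frac1T\Big\}\\
&=A_jB_k\,\frac{6p_kq_j-2p_jq_k+3}{3T(T^2-1)}
\doteq\frac{p_j^2q_k^2(3p_kq_j-p_jq_k)}{6T^3}.
\end{aligned}
$$
The last step uses $3p_kq_j-p_jq_k\ge2p_jq_j\ge T$. In particular, $\|\varphi_j\|^2\doteq(p_jq_j)^3/(3T^3)$. With
$$
x=e^{-(s_k-s_j)/2}=\{p_jq_k/(p_kq_j)\}^{1/2},
$$
normalising gives $\langle\psi_j,\psi_k\rangle\doteq x(3-x^2)/2$. This is the first claim.

For the second, let $\Delta_k=\langle\varphi_{k+1},\chi_k\rangle$. The Gram determinant of $(1,t)$ on $n$ consecutive integers is $\Gamma_n=n^2(n^2-1)/12$. The basis $1,t,(t-k)_+,(t-k-1)_+$ is related to the segmentwise basis by a matrix of determinant $\pm1$. Hence $\Gamma_T\|\varphi_k\|^2\Delta_k^2=\Gamma_k\Gamma_{T-k}$, which gives $\Delta_k^2\doteq p_kq_k/(4T)$.

The vector $\chi_k$ is affine on each segment and orthogonal to affine sequences. By the centroid formulas, $\langle\varphi_j,\chi_k\rangle/A_j$ is affine in $j$ for $j\le k+1$, and $\langle\varphi_j,\chi_k\rangle/B_j$ is affine in $j$ for $j\ge k$. The values at $j=k$ and $j=k+1$ determine both:
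$$
\langle\varphi_j,\chi_k\rangle=(j-k)\Delta_k\times
\begin{cases}A_j/A_{k+1},&j\le k,\\ B_j/B_{k+1},&j>k.\end{cases}
$$
For $j\le k$, substituting $T(k-j)=p_kq_j(1-x^2)$ yields $\langle\psi_j,\chi_k\rangle\doteq-\frac{\sqrt3}2x(1-x^2)$. For $j>k$, the same calculation applies with $p$ and $q$ exchanged and the sign reversed.

Finally, as a function of $j\in\{0,\dots,T+1\}$, the quantity $\langle(t-j)_+,M(t^2)\rangle$ has fourth difference $2$ and vanishes at $0,1,T,T+1$. It therefore equals $A_jB_j/3$. Since $\|M(t^2)\|^2\asymp T^5$, we obtain $\langle\psi_j,\kappa\rangle\asymp(p_jq_j)^{1/2}/T\asymp e^{-|s_j|/2}$. ∎

Convexity allows these estimates to be summed without cancellation.

**Lemma 2.** *Let $h\in\mathcal A_T$, and put $\nu_j=\mu_j\|\varphi_j\|\ge0$ and $a_k=\langle h,\psi_k\rangle$. Then $Mh=\sum_j\nu_j\psi_j$, and*
$$
R_k(h)^{1/2}\asymp a_k\asymp\sum_j\nu_je^{-|s_j-s_k|/2},\qquad
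Q(h)^{1/2}\asymp\sum_j\nu_je^{-|s_j|/2},\qquad
D(h)\le C\sum_{k=2}^{T-1}w_ka_k^2 .
$$

*Proof.* The sequence $h-\sum_j\mu_j(t-j)_+$ has zero second differences, which proves the representation. The first two assertions follow from Lemma 1, (2) and $R_k(h)=a_k^2+\langle h,\chi_k\rangle^2$.

For the last, write $r_{ij}=\langle\psi_i,\psi_j\rangle\asymp e^{-|s_i-s_j|/2}$. The cells $I_k$ meeting $[s_i-1,s_i+1]$ have total length at least one, and $r_{ik}r_{kj}\ge cr_{ij}$ for each of them. Thus
$$
\sum_kw_ka_k^2=\sum_{i,j}\nu_i\nu_j\sum_kw_kr_{ik}r_{kj}\ge c\sum_{i,j}\nu_i\nu_jr_{ij}=cD(h).\qquad∎
$$

We also need two facts about the noise. On a segment of length $n$, the normalised constant and the normalised centred linear sequence have supremum and total variation $O(n^{-1/2})$. Summation by parts therefore gives, for any vector $e$,
$$
\|\Pi_ke\|\le\|P_ke\|\le \frac{C}{\sqrt k}\max_{i\le k}\Big|\sum_{t\le i}e_t\Big|+\frac{C}{\sqrt{T-k}}\max_{i\le T-k}\Big|\sum_{t>T-i}e_t\Big|.\tag{3}
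$$
Under Assumption A, $\mathbb E\langle v,\varepsilon\rangle^2\le C\|v\|^2$ for deterministic $v$. Along any sequence of trends it follows that
$$
S_T^0=D(h)+\|\varepsilon\|^2+O_p\big(1+D(h)^{1/2}\big)=\{D(h)+\sigma^2T\}\{1+o_p(1)\}.\tag{4}
$$

### Which convex trends produce a break?

**Theorem 1.** *Fix $\tau\in(0,1/2)$. For all large $T$, we have $c_\tau Q(h)\le R_k(h)\le C_\tau Q(h)$ for every $h\in\mathcal A_T$ and $k\in\mathcal K_\tau$. Under Assumption A, for any sequence of convex trends and $\eta_T=Q(h)/\{T+D(h)\}$:*

1. *There is $\rho>0$ with $\Pr\{\min_{\mathcal K_\tau}\rho_T(k)\ge\rho\}\to1$ if and only if $\liminf\eta_T>0$.*
2. *Each of $\min_{\mathcal K_\tau}F_T(k)\to_p\infty$ and $\max_{\mathcal K_\tau}F_T(k)\to_p\infty$ is equivalent to $T\eta_T\to\infty$. If $T\eta_T=O(1)$, the maximum is $O_p(1)$.*

*Proof.* On $\mathcal K_\tau$, the values $|s_k|$ are bounded, so Lemma 2 gives the comparison. By (3), $\|\Pi_ky\|=R_k(h)^{1/2}+O_p(1)$ uniformly on $\mathcal K_\tau$. Together with (4), this shows that, with probability tending to one,
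$$
c\sqrt{T\eta_T}-O_p(1)\le\sqrt{T\rho_T(k)}\le C\sqrt{T\eta_T}+O_p(1)\qquad\text{for all }k\in\mathcal K_\tau .
$$
Moreover, $F_T(k)\ge(T-4)\rho_T(k)/2$ always, and $F_T(k)\le T\rho_T(k)$ when $\rho_T(k)\le1/2$. The lower bounds prove sufficiency in both parts. The upper bounds, applied along a subsequence on which $\eta_T\to0$ or $T\eta_T$ is bounded, prove the remaining claims. ∎

For $h_t=2^t$, both $\|P_0h\|^2$ and $Q(h)$ are $O(4^T/T)$, because the orthonormal polynomials of degree at most two have entries $O(T^{-1/2})$. Hence $D(h)\asymp4^T$ and $T\eta_T=O(1)$, as claimed in Section 3.1.

The next theorem removes the trimming. Its proof uses a vector that is almost equally correlated with the generators of the cone, an idea due to Abelson and Tukey [1]. Averaging over split points is also the device used in [16].

**Theorem 2.** *As $T\to\infty$,*
$$
\sup_{h\in\mathcal A_T,\ D(h)>0}\ \frac{D(h)}{\max_{2\le k\le T-2}R_k(h)}=\frac38\log T+O(1).
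$$

*Proof.* For an integer $1\le n<T/2$, define the convex trend
$$
h^{(n)}=\frac3{16}\sum_{j=n+1}^{T-n}w_j\psi_j .
$$
The cells in this sum tile $[-S_n,S_n]$, where $S_n=\log\{(T-n)/n\}$ and $e^{S_n-S}\le1/n$. Let
$$
m_k=\frac3{16}\int_{|s|>S_n}K(s-s_k)\,ds\ \asymp\ e^{-(S_n-|s_k|)_+/2}.
$$

By Lemma 1 and (1), the products $\langle h^{(n)},\psi_k\rangle$ and $\langle h^{(n)},\chi_k\rangle$ equal $\frac3{16}$ times the integrals of $K(s-s_k)$ and $J(s-s_k)$ over $[-S_n,S_n]$, up to errors bounded by a constant times
$$
\int_{-S_n}^{S_n}e^{-|s-s_k|/2}\big(e^{|s|-S}+e^{|s_k|-S}\big)\,ds .
$$
If $|s_k|\le S_n$, this integral is at most $8n^{-1}e^{-(S_n-|s_k|)/2}$; for the first term use $|s-s_k|\ge|s|-|s_k|$. If $|s_k|>S_n$, it is at most $4e^{|s_k|-S}e^{-(|s_k|-S_n)/2}\le4n^{-1/2}$. In both cases it is $O(n^{-1/2}m_k)$. By (2), with $C$ independent of $n$,
$$
\big|\langle h^{(n)},\psi_k\rangle-(1-m_k)\big|\le\frac{Cm_k}{\sqrt n},\qquad
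\big|\langle h^{(n)},\chi_k\rangle\big|\le\frac{m_k}{\sqrt3}+\frac{Cm_k}{\sqrt n}.\tag{5}
$$

For the lower bound, fix $n$ with $2C/\sqrt n\le1-1/\sqrt3$. By (5), the absolute values of the two coordinates sum to at most one, so $R_k(h^{(n)})\le1$ for every $k$. Also $\sum_{j=n+1}^{T-n}w_jm_j=O(1)$, and therefore
$$
D(h^{(n)})=\frac3{16}\sum_{j=n+1}^{T-n}w_j\langle h^{(n)},\psi_j\rangle=\frac38S_n+O(1)=\frac38\log T+O(1).
$$

For the upper bound, take $n=1$. Then (5) gives $\langle h^{(1)},\psi_k\rangle\ge1-Ce^{-(S-|s_k|)/2}$, while Lemma 1 gives $\langle\psi_2+\psi_{T-1},\psi_k\rangle\ge ce^{-(S-|s_k|)/2}$. For a large constant $C'$, the vector $v=h^{(1)}+C'(\psi_2+\psi_{T-1})$ thus satisfies $\langle v,\psi_k\rangle\ge1$ for all $2\le k\le T-1$. Given $h\in\mathcal A_T$, put $a^*=\max_ja_j$. Then
$$
D(h)=\sum_j\nu_ja_j\le a^*\sum_j\nu_j\le a^*\langle h,v\rangle\le(a^*)^2\Big(\frac38S+2C'\Big).
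$$
Each $\psi_j$ lies in the range of some $\Pi_k$, so $(a^*)^2\le\max_kR_k(h)$. ∎

### The noise in logarithmic time

Identify $\mathbb R^T$ with the functions in $L^2[0,T]$ that are constant on each interval $(t-1,t]$, and extend $P_0$, $P_k$ and $\Pi_k$ by zero on the orthogonal complement. Bars denote the analogous objects built from affine functions of a continuous argument. In particular, for $s=\lambda(x)$, let $\bar\psi_s$ be the normalised residual of $(\,\cdot-x)_+$.

The first calculation in Lemma 1, with integrals in place of sums, gives exactly $\langle\bar\psi_s,\bar\psi_{s'}\rangle=K(s-s')$. The $L^2$ derivative $\partial_s\bar\psi_s$ lies in the range of $\bar\Pi_x$, is orthogonal to $\bar\psi_s$, and has squared norm $-K''(0)=3/4$. Hence $\bar\psi_s$ and $\bar\chi_s=(2/\sqrt3)\,\partial_s\bar\psi_s$ form an orthonormal basis of that range.

For Gaussian white noise $W$ on $[0,T]$, put
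$$
Z(s)=\big(W(\bar\psi_s),W(\bar\chi_s)\big),\qquad X(s,\theta)=Z_1(s)\cos\theta+Z_2(s)\sin\theta .
$$
The process $Z$ is stationary and its law does not depend on $T$. For $d\ge0$, the standard normal variables $X(s,\theta)$ and $X(s+d,\theta')$ have correlation
$$
r=K(d)\cos\theta\cos\theta'-\tfrac43K''(d)\sin\theta\sin\theta'+\tfrac2{\sqrt3}K'(d)\sin(\theta'-\theta).\tag{6}
$$

**Lemma 3.** *We have $\|\psi_k-\bar\psi_{\lambda(k)}\|\le C/d_k$. Under Assumption B, $W$ can be chosen so that, for some $\gamma>0$,*
$$
\max_{2\le k\le T-2}d_k^{\gamma}\,\big\|\Pi_k\varepsilon-\omega\{Z_1(\lambda(k))\bar\psi_{\lambda(k)}+Z_2(\lambda(k))\bar\chi_{\lambda(k)}\}\big\|=O_p(1).
$$

*Proof.* On a segment of length $n$, the angle between the centred linear function and its step version has sine $1/n$. In operator norm, therefore, $\|P_0-\bar P_0\|=1/T$ and $\|\Pi_k-\bar\Pi_k\|\le C/d_k$.

For $k\le T/2$, the discrete and continuous versions of $(k-t)_+$ have norm $O(k^{3/2})$ and differ by at most $k^{1/2}$ in norm. Their residuals thus differ by $O(k^{1/2})$, whereas $\|\varphi_k\|\asymp k^{3/2}$. This proves the first claim for $k\le T/2$. For $k>T/2$, use $(t-k)_+$.

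Enlarging the probability space, choose $W$ with $W(1_{(t-1,t]})=z_t$. The vector to be bounded is $\Pi_ke+\omega(\Pi_k-\bar\Pi_k)W$. By (3), $\max_kd_k^{1/2-\zeta}\|\Pi_ke\|=O_p(1)$. Since $\Pi_k-\bar\Pi_k$ has rank at most four,
$$
\mathbb E\sum_kd_k^{1/2}\|(\Pi_k-\bar\Pi_k)W\|^2\le C\sum_kd_k^{-3/2}\le C.
$$
Take $\gamma=\min(1/4,1/2-\zeta)$. ∎

The first part of the next lemma is a weak form of the tail asymptotics in [2], for which we give a short proof. The second is a second-moment bound for an arbitrary separated set of dates and a restricted set of directions.

**Lemma 4.** *Let $v\ge2$.*

1. $\Pr\{\max_{0\le s\le1}|Z(s)|>v\}\le Cv^2e^{-v^2/2}$.
2. *Let $\mathcal S\subset\mathbb R$ consist of $N\ge1$ points at mutual distance at least $v^{-2}$, and let $\Theta$ be $[\pi/6,\pi/3]$ or $[-\pi/3,-\pi/6]$. Then*
$$
\Pr\Big\{\max_{s\in\mathcal S,\ \theta\in\Theta}X(s,\theta)\le v\Big\}\le \frac{Ce^{v^2/2}}{N}+Cv^2e^{-v/2}.
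$$

*Proof.* For part 1, note that $K''+2K'+\frac34K=0$ on $(0,\infty)$. By (6), $Z$ has the law of the stationary solution of
$$
dZ_1=\tfrac{\sqrt3}2Z_2\,ds,\qquad dZ_2=-\big(\tfrac{\sqrt3}2Z_1+2Z_2\big)ds+2\,dB,
$$
where $B$ is a Brownian motion. Thus $Y=|Z|^2$ satisfies $dY=(4-4Z_2^2)\,ds+4Z_2\,dB$, and each $Y(s)$ is exponential with mean two.

Apply Itô's formula to $f(Y)=(Y-v^2+1)_+^3$, stopped at time one or when $Y$ first reaches $[v^2,\infty)$. Since $f\ge1$ on that set, the probability in question is at most
$$
\mathbb E\{f(Y(0))+4f'(Y(0))+8Y(0)f''(Y(0))\}\le Cv^2e^{-v^2/2}.
$$

For part 2, we first show that the correlation (6) satisfies
$$
|r|\le Ce^{-d/2},\qquad 1-r\ge c\min\{1,\ d+(\theta-\theta')^2\}\qquad(\theta,\theta'\in\Theta).\tag{7}
$$
The first bound is immediate. Expanding at $d=0$ gives
$$
1-r=1-\cos(\theta-\theta')+2d\sin\theta\sin\theta'+O(d^2+d|\theta-\theta'|).
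$$
As $\sin\theta\sin\theta'\ge1/4$, the second bound holds for $d\le d_0$, with $d_0$ small. For $d\ge d_0$, observe that the ranges of $\bar\Pi_x$ and $\bar\Pi_{x'}$ meet only at zero when $x\ne x'$, since a function affine on both sides of each point is affine throughout. Hence $r<1$. Continuity and the first bound make this uniform over $d\ge d_0$, proving (7).

Take $\lceil v\rceil$ equally spaced angles spanning $\Theta$, and let $H$ count the pairs $(s,\theta)$ in the resulting grid with $X(s,\theta)>v$. Writing $\Psi$ for the standard normal upper tail, $\mathbb EH=N\lceil v\rceil\Psi(v)\ge cNe^{-v^2/2}$.

Because $e^{x^2/2}\Psi(x)$ decreases, two standard normal variables with correlation $r$ both exceed $v$ with probability at most
$$
\Psi\big(v\sqrt{2/(1+r)}\big)\le\Psi(v)e^{-v^2(1-r)/4}.
$$
Fix a grid point and sum this bound over the $O(v^4)$ grid points with $d\le v$. By (7) and the spacing of the grid, the sum is at most
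$$
C\Psi(v)\Big(\sum_{i,l\in\mathbb Z}e^{-c(|i|+l^2)}+v^4e^{-cv^2}\Big)\le C\Psi(v).
$$

For pairs with $d>v$, we have $|r|\le Ce^{-v/2}$. We may assume that $v$ is large, since otherwise the claim holds on increasing $C$. The derivative of the joint exceedance probability with respect to the correlation is the bivariate normal density at $(v,v)$. In this range it is $O(e^{-v^2})=O(v^2\Psi(v)^2)$, so the covariance of the two indicators is at most $Cv^2e^{-v/2}\Psi(v)^2$.

Altogether, $\operatorname{Var}H\le C\,\mathbb EH+Cv^2e^{-v/2}(\mathbb EH)^2$. Chebyshev's inequality for $\Pr(H=0)$ completes the proof. ∎

### The detection threshold

We use two published inequalities. The Gaussian correlation inequality [19] states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for symmetric convex sets under a centred Gaussian law on a Euclidean space. The anti-concentration inequality [10, Theorem 2.1] states that, if $U$ is the almost surely finite supremum of a separable centred Gaussian process with unit variances, then
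$$
\sup_x\Pr(|U-x|\le\epsilon)\le4\epsilon(\mathbb EU+1)\qquad(\epsilon\ge0).\tag{8}
$$

**Theorem 3.** *Let Assumption B hold. Let $c_T$ be deterministic, with $\Pr(F_T^*>c_T)\to\alpha\in(0,1)$ under a linear trend. For any positive sequence $E_T$,*
$$
\pi_T(E_T)\to1\quad\text{if and only if}\quad\frac{E_T\log\log T}{\log T}\to\infty.
$$
*If this ratio tends to zero, then $\limsup\pi_T(E_T)\le\alpha$.*

*Proof.* Put $L=\log T$ and $\xi=(2\log L+2\log\log L)^{1/2}$, so that $L\xi^2e^{-\xi^2/2}\to2$. Define
$$
\mathcal B=\{k:d_k\ge L\},\quad U=\max_{k\in\mathcal B}|Z(\lambda(k))|,\quad V=\frac{\sigma}{\omega}\sqrt{2F_T^*},\quad v_T=\frac\sigma\omega\sqrt{2c_T}.
$$
The test rejects when $V>v_T$. For a set of dates $\mathcal J$, write $w(\mathcal J)=\sum_{k\in\mathcal J}w_k$. Then $w(\mathcal B)\sim2L$, and the remaining dates have total weight $O(\log L)$.

We shall use the following counting fact. If $\mathcal J\subset\mathcal B$, $\xi/2\le v\le2\xi$ and $T$ is large, then $\lambda(\mathcal J)$ has a $v^{-2}$-separated subset of size
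$$
N\ge v^2w(\mathcal J)/4.\tag{9}
$$
Indeed, each cell $I_k$, $k\in\mathcal J$, has endpoint $\lambda(k)$ and length at most $C/L\le v^{-2}$. The intervals of radius $2v^{-2}$ around a maximal separated subset therefore cover all these cells.

*Step 1: the critical value.* Fix $x>0$. Part 1 of Lemma 4, summed over $\lceil2L\rceil$ unit intervals, gives $\limsup\Pr(U>\xi+x/\xi)\le Ce^{-x}$. Part 2, with (9) for $\mathcal J=\mathcal B$, gives $\limsup\Pr(U\le\xi-x/\xi)\le Ce^{-x}$. Hence $U=\xi+O_p(1/\xi)$. Integrating the union bound also gives $\mathbb EU=O(\xi)$.

The dates outside $\mathcal B$ occupy $O(\log L)$ unit intervals. By part 1, $|Z|\le\xi/2$ on them with probability tending to one. The error in Lemma 3 is $O_p(1)$ on those dates and $O_p(L^{-\gamma})$ on $\mathcal B$. Consequently,
$$
\omega^{-1}\max_k\|\Pi_k\varepsilon\|=U+o_p(1/\xi).\tag{10}
$$

If $D(h)\le L^2$, then (4) and (10) show that $S_T(k)=\|\varepsilon\|^2+O_p(L^2)$ uniformly in $k$. Assumption B then yields
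$$
V=\omega^{-1}\max_k\|\Pi_ky\|\,\{1+o_p(\xi^{-2})\}.\tag{11}
$$
Under a linear trend, therefore, $V=U+o_p(1/\xi)$. Since $0<\alpha<1$, it follows that
$$
v_T=\xi+O(1/\xi).\tag{12}
$$
By (8), taking $v_T$ to be the $1-\alpha$ quantile of $U$ shows that such critical values exist.

*Step 2: necessity.* Suppose that $E_T\xi^2/L$ is bounded along a subsequence. By Theorem 2 and rescaling, there are convex trends with $D(h)=E_T$ and $\max_k\|\Pi_kh\|\le C(E_T/L)^{1/2}$. For these, (10) and (11) give
$$
|V-U|\le C(E_T/L)^{1/2}+o_p(1/\xi).\tag{13}
$$
By (12), there is a fixed $x$ such that the acceptance probability is at least $\Pr(U\le\xi-x/\xi)-o(1)$. Group the dates by unit intervals of $\lambda(k)$. The Gaussian correlation inequality and part 1 of Lemma 4 give
$$
\Pr(U\le\xi-x/\xi)\ge(1-Ce^x/L)^{\lceil2L\rceil},
$$
which stays away from zero. Thus $\pi_T(E_T)$ stays away from one along the subsequence.

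If $E_T\xi^2/L\to0$, then (13) gives $V=U+o_p(1/\xi)$, just as under the null. By (8), the rejection probability under these trends tends to $\alpha$. This proves the last assertion.

*Step 3: sufficiency when one date carries a large signal.* It is enough to prove rejection with probability tending to one along every sequence of convex trends with $D(h)\xi^2/L\to\infty$. Put $a^*=\max_ja_j$. Passing to subsequences, we may treat $a^*\ge2\omega\xi$ and $a^*<2\omega\xi$ separately.

In the first case, projecting onto a maximising $\psi_j$ gives $\max_k\|\Pi_ky\|\ge a^*+O_p(1)$. Lemma 2 gives $D(h)\le CL(a^*)^2$. By (4) and $F_T(k)\ge(T-4)\rho_T(k)/2$,
$$
V^2\ge\frac{(a^*/\omega)^2}{1+CL(a^*)^2/T}\{1+o_p(1)\}\ge4\xi^2\{1+o_p(1)\},
$$
because the fraction increases with $a^*$. Rejection follows from (12).

*Step 4: sufficiency when the signal is dispersed.* Now let $a^*<2\omega\xi$. By Lemma 2, $\max_k\|\Pi_kh\|\le C\xi$ and $D(h)\le CL\xi^2$, so (11) applies. Put $x_k=\xi a_k/\omega$, which lies in $[0,2\xi^2)$. Lemma 2 also gives
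$$
\frac1L\sum_{k\in\mathcal B}w_kx_k^2\ge\frac{c\,\xi^2D(h)}{L}-\frac{C\xi^4\log L}{L}\to\infty.\tag{14}
$$

Let $\mathcal J(x)=\{k\in\mathcal B:x_k>x\}$. If $w(\mathcal J(x))<L/x^3$ for all $x\ge x_0$, then
$$
\frac1L\sum_{k\in\mathcal B}w_kx_k^2=\frac1L\int_0^\infty2x\,w(\mathcal J(x))\,dx\le2x_0^2+\frac2{x_0}.
$$
For each fixed $x_0>0$, this contradicts (14) once $T$ is large. We can therefore choose a deterministic sequence $x=x(T)\to\infty$ with $w(\mathcal J(x))\ge L/x^3$. Necessarily $x<2\xi^2$.

On a subset $\mathcal J\subset\mathcal J(x)$ carrying at least half the weight, the products $\langle\Pi_kh,\bar\chi_{\lambda(k)}\rangle$ are all non-negative or all non-positive. Choose $\Theta$ in Lemma 4 with that sign. By Lemma 3, $\langle\Pi_kh,\bar\psi_{\lambda(k)}\rangle=a_k+O(\xi/L)$ on $\mathcal B$. Project $\Pi_ky$ onto the unit vector $\bar\psi_{\lambda(k)}\cos\theta+\bar\chi_{\lambda(k)}\sin\theta$. Since $\cos\theta\ge1/2$, Lemma 3 gives
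$$
\omega^{-1}\|\Pi_ky\|\ge X(\lambda(k),\theta)+\frac{x}{2\xi}-o_p(1/\xi),\tag{15}
$$
uniformly over $k\in\mathcal J$ and $\theta\in\Theta$.

Set $v=\xi-4(\log x)/\xi$. As $\log x=O(\log\xi)$, we have $v\sim\xi$ and $e^{-v^2/2}\sim x^4e^{-\xi^2/2}$. By (9), $\lambda(\mathcal J)$ contains a $v^{-2}$-separated set of size $N\ge v^2L/(8x^3)$, so that
$$
Ne^{-v^2/2}\ge cx\to\infty.
$$
By part 2 of Lemma 4, with probability tending to one, some $X(\lambda(k),\theta)$ in (15) exceeds $v$. On that event,
$$
\omega^{-1}\max_k\|\Pi_ky\|\ge\xi+\frac{x/2-4\log x-o_p(1)}{\xi}.
$$
Since $x\to\infty$, (11) implies $\xi(V-\xi)\to_p\infty$. Rejection again follows from (12). ∎

For $h_t=t^{-1/2}$, the sum of $h_t$ over any $n$ consecutive dates is at most $2\sqrt n$. Hence $\|P_0h\|$ and $\max_k\|P_kh\|$ are bounded, while $D(h)=\log T+O(1)$. Theorem 3 then gives the example in Section 4.

For larger critical values the noise is negligible, and the threshold has an exact constant.

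**Corollary 1.** *Let Assumption B hold, with $c_T/\log\log T\to\infty$ and $c_T\log T/T\to0$. For fixed $b>0$, the power $\pi_T(b\sigma^2c_T\log T)$ tends to one if $b>3/4$ and to zero if $b<3/4$.*

*Proof.* By (10), $\max_k\|\Pi_k\varepsilon\|=o_p(\sqrt{c_T})$. If $D(h)\ge b\sigma^2c_T\log T$, Theorem 2 and (4) give
$$
F_T^*\ge\frac{4T}{3\log T}\,\frac{D(h)}{D(h)+\sigma^2T}\{1+o_p(1)\}\ge\Big\{\frac{4b}3+o_p(1)\Big\}c_T .
$$
Conversely, scale the trend $h^{(n)}$ from the lower bound in Theorem 2 so that $D(h)=b\sigma^2c_T\log T$. Then $\max_k\|\Pi_ky\|^2\le\{8b/3+o_p(1)\}\sigma^2c_T$, and $S_T(k)=\sigma^2T\{1+o_p(1)\}$ uniformly in $k$. Hence $F_T^*\le\{4b/3+o_p(1)\}c_T$. ∎

BIC, with a penalty for two coefficients and one date, prefers a break when $T\log\{S_T^0/S_T(k)\}>3\log T$ for some $k$. This corresponds to $c_T\sim\frac32\log T$ and gives the threshold $\frac98\sigma^2\log^2T$.

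### Where is the break placed?

We use the curvature function of [20], namely $g_\delta(u)=(u^\delta-u)/(\delta-1)$ with $g_1(u)=u\log u$. For $\delta>0$ and $0<u<1$, put
$$
G_\delta(u)=1-u+g_\delta(u),\qquad N_\delta(u)=(1+2u)G_\delta(u)+2u(1-u)G_\delta'(u),
$$
$$
\rho_\delta(u)=\frac{2\delta+1}{\delta^2}\,\frac{u}{(1-u)^3}\,\big\{3G_\delta(u)^2+N_\delta(u)^2\big\}.
$$

Uniqueness of optimal knots is a classical subject [8, 11]. For the case needed here, we include a direct proof by the standard variation-diminishing argument [15].

**Theorem 4.** *Let $(h_t)_{t\ge1}$ be a fixed convex sequence. Suppose that $\mu_t$ is eventually positive and that, for some $\delta>0$, $\mu_{\lfloor xt\rfloor}/\mu_t\to x^{\delta-2}$ for every $x>0$. Assume only that $\sum_{t\le T}\varepsilon_t^2=O_p(T)$. Then, for fixed $\tau\in(0,1/2)$,*
$$
\max_{k\in\mathcal K_\tau}|\rho_T(k)-\rho_\delta(k/T)|\to_p0.
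$$
*The function $N_\delta$ has a unique zero $u_\delta$ in $(0,1)$. The positive function $\rho_\delta$ increases strictly before $u_\delta$ and decreases strictly after it. Consequently,*
$$
\min_{k\in\mathcal K_\tau}\rho_T(k)\to_p\min\{\rho_\delta(\tau),\rho_\delta(1-\tau)\},\qquad
\frac{\hat k}T\to_p\min\{\max(u_\delta,\tau),1-\tau\}.
$$

*Proof.* Up to an affine sequence,
$$
\frac{h_t}{T^2\mu_T}=\sum_{j=2}^{T-1}\frac{j\mu_j}{T^2\mu_T}\Big(1-\frac tj\Big)_+ .
$$
Karamata's theorem [9] gives $\sum_{j\le n}j\mu_j\sim n^2\mu_n/\delta$. The measures with mass $j\mu_j/(T^2\mu_T)$ at $j/T$ therefore converge weakly on $[0,1]$ to $x^{\delta-1}dx$. As a step function of $u=t/T$, the right-hand side converges boundedly and pointwise on $(0,1]$ to $\int_u^1(x-u)x^{\delta-2}dx$. This limit is $g_\delta/\delta$ plus an affine function.

Since $T^2\mu_T\to\infty$, the rescaled noise tends to zero in probability in $L^2[0,1]$. By the operator bounds in the proof of Lemma 3, $\rho_T(k)$ is uniformly approximated by $\|\bar\Pi_ug_\delta\|^2/\|\bar Mg_\delta\|^2$ at $u=k/T$, where the barred objects now act on $L^2[0,1]$.

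To evaluate this ratio, let $H(u)=u^2G_\delta(u)/\{(\delta+1)(\delta+2)\}$. Both $H$ and $H'$ vanish at $0$ and $1$, and $H''-g_\delta$ is affine. Hence $H''=\bar Mg_\delta$, and integration by parts gives
$$
\langle\bar Mg_\delta,(\,\cdot-u)_+\rangle=H(u),\qquad
\|\bar Mg_\delta\|^2=\int_0^1Hg_\delta''=\frac{\delta^2}{(2\delta+1)(\delta+1)^2(\delta+2)^2}.
$$
With $s=\log\{u/(1-u)\}$, put $a(s)=\langle g_\delta,\bar\psi_s\rangle=\sqrt3H(u)/\{u(1-u)\}^{3/2}$. Differentiating,
$$
a'(s)=\frac{\sqrt3\,u^{1/2}N_\delta(u)}{2(\delta+1)(\delta+2)(1-u)^{3/2}}.
$$
Since $\|\bar\Pi_ug_\delta\|^2=a(s)^2+\frac43a'(s)^2$, the ratio equals $\rho_\delta(u)$.

It remains to establish its shape. Writing $g_\delta$ as an affine function plus a mixture of hinges gives $a=K*\nu$, where $\nu(s)=\delta u^{\delta+1/2}(1-u)^{5/2}/\sqrt3$. In particular, $a$ is positive and vanishes at $\pm\infty$. Moreover,
$$
\big(a^2+\tfrac43a'^2\big)'=2a'\,\big\{(K+\tfrac43K'')*\nu\big\},\qquad
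(K+\tfrac43K'')(s)=2\big(e^{-|s|/2}-e^{-3|s|/2}\big).
$$
The convolution is positive, so $\rho_\delta'$ has the sign of $a'$.

The derivative $\nu'$ changes sign once, from positive to negative, at some $s_0$. The kernel $K$ is strictly log-concave, since $(\log K)'$ is odd and equals $-\frac12+(3e^s-1)^{-1}$ for $s\ge0$. Thus $K(s-x)/K(s-s_0)$ is strictly decreasing in $s$ for $x<s_0$ and strictly increasing for $x>s_0$. It follows that
$$
\frac{a'(s)}{K(s-s_0)}=\int\frac{K(s-x)}{K(s-s_0)}\,\nu'(x)\,dx
$$
is strictly decreasing. As $a$ has an interior maximum, $a'$ has exactly one zero, where it changes from positive to negative. The two final limits follow from uniform convergence. ∎

The trends in [20] satisfy the hypothesis of Theorem 4, with $\delta=1$ for $t\log t$. In that case $u_1$ is the root in $(0,1)$ of $(1+2u)(1-u)+3u\log u=0$, and $\rho_1(u_1)=4u_1(1-u_1)$. For the quadratic trend, $\rho_2(u)=1-u^5-(1-u)^5$, with maximum $15/16$ at $u_2=1/2$. The other entries of Table 1 are obtained by evaluating the same formulas.
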